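\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\numberwithin{equation}{section}
\def\E{\mathbb E}
\def\bP{\mathbb P}
\def\R{\mathbb R}
\def\1{\mathbf 1}
\def\sA{\mathcal A}
\def\sF{\mathcal F}
\def\sH{\mathcal H}
\def\sI{\mathcal I}
\def\sK{\mathcal K}
\def\sP{\mathcal P}
\def\sW{\mathcal W}
\def\wt{\widetilde}
\def\wh{\widehat}
\def\eps{\varepsilon}
\def\pf{\noindent{\bf Proof.} }
\def\qed{\hfill$\Box$\medskip}

\begin{document}
\title{Sharp Wasserstein thresholds for mean-field BSDEs\\ driven by sub-diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}
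\maketitle

\begin{abstract}
We study how far the $2$-Wasserstein Lipschitz condition can be relaxed for mean-field backward stochastic differential equations driven by a sub-diffusion $B_{L_t}$. We use the formulation of Zhang and Chen, in which the clock $L$ is known at time $0$ and is the inverse of an independent subordinator with positive drift and L\'evy measure $\nu$. With random coefficients, existence and uniqueness can both fail for the Wasserstein distance of any convex gauge $x^2\ell(x)$ with $\ell$ increasing to infinity, even when $\nu=0$. With bounded Lipschitz data that are Markovian in $B_{L_t}$, the answer depends on $\nu$. Every $p$-Wasserstein distance gives well-posedness when $\nu=0$, while one explicit autonomous equation has a continuum of bounded solutions for every $p>2$ and every $\nu\ne0$. For such data and $\ell(x)=O(x)$, we prove a necessary and sufficient integral test for well-posedness. When $\nu$ is $\alpha$-stable, the gauge $x^2\log^\gamma(e+x)$ passes the test if and only if $\gamma\le 2-\alpha$.
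\end{abstract}

\section{Introduction}\label{S:1}

Mean-field backward stochastic differential equations (MF-BSDEs) arise as limits of large interacting systems and as adjoint equations in mean-field control. They were introduced in \cite{BDLP,BLP}. When the driver depends on the law of the martingale integrand $Z$, the standard assumption is Lipschitz continuity in the $2$-Wasserstein distance $\sW_2$; see Cheridito and Nam \cite[Corollary 3.11]{CN}. This allows an interaction through the standard deviation of $Z_t$, but not through its $L^4$ norm. Lipschitz continuity in $\sW_p$ becomes a weaker assumption as $p$ increases. Can one go beyond $p=2$, and if so, by how much?

Sub-diffusions describe motion that is interrupted by trapping; see \cite{MS}. Zhang and Chen \cite[Theorem 4.5]{ZC} proved that MF-BSDEs driven by sub-diffusions are uniquely solvable when the drivers are Lipschitz in $(Y,Z)$ and $\sW_2$-Lipschitz in the law of $(Y,Z)$. In \cite{ZC2} they treat fully coupled systems, again with $\sW_2$. The hypotheses of these theorems are the same as for Brownian motion. We show that for Markovian data this agreement ends as soon as one passes from $\sW_2$ to $\sW_p$ with $p>2$.

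We know of no earlier work that decides the question above, even for Brownian motion. The $L^p$ results in \cite[Section 3.1]{CN} measure the martingale part by its maximal function, which does not control the $L^p$ norm of $Z_t$. Recent extensions concern integrable terminal values with dependence on the law of $Y$ \cite{JLS1}, and quadratic-exponential growth with $\sW_2$ \cite{JLS2}. Uniqueness is known to fail for Lipschitz data in the presence of forward-backward coupling \cite{CD} or of a time delay \cite{DI}. Our equations have neither. For forward mean-field equations whose coefficients are not globally Lipschitz, examples of non-uniqueness are given in \cite{Sch,BNP}.

\medskip

Let $S$ be a subordinator with drift $\kappa>0$ and L\'evy measure $\nu$, let $L_t:=\inf\{r>0:S_r>t\}$, and let $B$ be an independent Brownian motion in $\R^d$ starting at $0$. The sub-diffusion is $X_t:=B_{L_t}$. Brownian motion is the case $\nu=0$, $\kappa=1$. Up to the sign of the drivers, the equation of \cite{ZC} is
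\begin{equation}\label{e:BSDE}
Y_t=\xi+\int_t^Th_1(s,Y_s,Z_s,\bP_{(Y_s,Z_s)})\,ds+\int_t^Th_2(s,Y_s,Z_s,\bP_{(Y_s,Z_s)})\,dL_s-\int_t^TZ_s\,dX_s .
\end{equation}
As in \cite{ZC,ZC2}, the path of $L$ on $[0,T]$ is known at time $0$, and $Z$ vanishes while $L$ is flat. We replace $\sW_2$ by the Wasserstein distance $\sW_\psi$ of the Orlicz norm $\|\cdot\|_\psi$, where $\psi(x)=x^2\ell(x)$ is convex and $\ell$ is non-decreasing. The choice $\psi(x)=x^p$ gives $\sW_p$.

\medskip

Our main results are Theorems \ref{T:random}, \ref{T:wp} and \ref{T:nonu}. They and their consequences can be summarized as follows.

\begin{enumerate}
\item[(i)] For random coefficients, \cite[Theorem 4.5]{ZC} cannot be improved on this scale. If $\ell$ is unbounded, however slowly it grows, then existence and uniqueness can both fail. This holds for every $\nu$, including $\nu=0$.

\item[(ii)] Suppose that the data are Markovian: they depend on $\omega$ only through the current value of $X$, and are Lipschitz and bounded in that variable (Hypothesis \ref{H:M}). Put $V(\tau):=\int(x\wedge\tau)^2\,\nu(dx)$, and let $V^\leftarrow$ be its generalized inverse. If $\ell(x)=O(x)$, then \eqref{e:BSDE} is uniquely solvable for all such data if and only if
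\begin{equation}\label{e:test}
\sI(c):=\int_1^\infty V^\leftarrow\Big(\frac c{\ell(x)}\Big)\frac{dx}x=\infty\qquad\hbox{for every }c>0 .
\end{equation}
The necessity of \eqref{e:test} holds without the growth condition on $\ell$.

\item[(iii)] There is an explicit bounded Lipschitz function $H$ on $\R\times[0,\infty)$ such that, for every $p\in(2,\infty)$ and $T>0$, the scalar equation
$$
Y_t=\int_t^TH\big(X_s,\|Z_s\|_{p}\big)\,ds-\int_t^TZ_s\,dX_s
$$
has only the zero solution if $\nu=0$, and has a continuum of bounded solutions if $\nu\neq0$.

\item[(iv)] For Markovian data and $\nu\ne0$, a logarithmic improvement of $\sW_2$ remains possible, and the small jumps of $S$ determine its size. For $\gamma>0$, the gauge $x^2\log^\gamma(e+x)$ gives well-posedness if and only if $\int_0^1V(\tau)^{-1/\gamma}d\tau=\infty$. This means $\gamma\le2$ when $\nu$ is finite, and $\gamma\le2-\alpha$ when $\nu$ is $\alpha$-stable.
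\end{enumerate}

The intuition behind (ii)--(iv) is the following. During a flat period of length $x$, a perturbation of size $\eps$ in the $dt$ driver accumulates without being smoothed. If the period begins after a further operational time $r$, its effect on $Z$ can be as large as $\eps x/\sqrt r$. Near $0$ the variable $r$ is roughly uniform, so $r^{-1/2}$ just fails to be square integrable. This produces the counterexample, which is built from a lacunary series of Weierstrass type. For uniqueness the same bound loses a logarithm. We avoid the loss by treating the single worst flat period with the It\^o isometry, and by showing that all the others together have a third moment. The last step is in the spirit of Osgood's criterion \cite{Os} and of Yudovich's uniqueness argument \cite{Yu}.

\medskip

We write $\|\cdot\|_p$ for the norm of $L^p(\bP)$ and $|f|_\infty:=\sup_x|f(x)|$. The law of $\xi$ is $\bP_\xi$. The letter $C$ denotes deterministic constants that may change from line to line. They may depend on $T$, $\kappa$, $\nu$, $\psi$, the dimensions and the constants in Hypothesis \ref{H:M}. We use the convention $0\cdot\infty=0$.

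Section \ref{S:2} contains the definitions and a moment estimate for the clock. Random coefficients are treated in Section \ref{S:3}. We prove the sufficiency of \eqref{e:test} in Section \ref{S:4} and its necessity in Section \ref{S:5}. Section \ref{S:6} works out power and logarithmic gauges.

\section{Preliminaries on sub-diffusions and Wasserstein distances}\label{S:2}

Fix $T>0$. Let $\{\wt\sF_t\}_{t\le T}$ be the filtration of \cite[Section 2]{ZC}. It is the augmented filtration generated by $\{L_s;s\le T\}$ and $\{X_s;s\le t\}$. Given $\wt\sF_0$, the process $X$ is a Brownian motion run with a deterministic continuous clock.

We call the non-empty intervals $(S_{r-},S_r)$ \emph{traps}. Put $\chi_t:=\1_{\{S_{L_t}=t\}}$. Thus $\chi_t=0$ exactly on the union of the intervals $[S_{r-},S_r)$. By \cite[Proposition 3.2]{ZC1} and \cite[Theorem III.5]{Be},
\begin{equation}\label{e:clock}
dL_t=\kappa^{-1}\chi_t\,dt\qquad\hbox{and}\qquad p_0:=\inf_{0\le t\le T}\bP(\chi_t=1)>0 .
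\end{equation}
Indeed, the second reference shows that $t\mapsto\bP(\chi_t=1)$ is continuous and positive on $[0,\infty)$ when $\kappa>0$.

We will also use the following \emph{regeneration property}, which is the strong Markov property of $S$ at $L_t$. The process $S^t_r:=S_{L_t+r}-S_{L_t}$ is a copy of $S$ that is independent of $(L_t,\chi_t)$. On $\{\chi_t=1\}$, its inverse is $s\mapsto L_{t+s}-L_t$.

\medskip

A \emph{gauge} is a convex function $\psi:[0,\infty)\to[0,\infty)$ with $\psi(0)=0$ such that $\ell(x):=\psi(x)/x^2$ is positive and non-decreasing on $(0,\infty)$. Define
$$
\|\xi\|_\psi:=\inf\{\lambda>0:\E\,\psi(|\xi|/\lambda)\le1\},\qquad
\sW_\psi(\mu,\mu'):=\inf\|\xi-\xi'\|_\psi .
$$
The second infimum is over all couplings of $\mu$ and $\mu'$; see \cite{St} for such distances. Let $\sP_\psi$ be the set of laws on $\R^n\times\R^{n\times d}$ with finite norm, equipped with the Borel $\sigma$-field of the weak topology.

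The following facts are immediate from the definition. We have $C^{-1}\|\xi\|_2\le\|\xi\|_\psi\le c_\psi\|\xi\|_\infty$ for a constant $c_\psi$. If $\ell$ is bounded, then $\|\xi\|_\psi\le C\|\xi\|_2$. If $\ell(x)=O(x)$ as $x\to\infty$, then $\|\xi\|_\psi\le C\|\xi\|_3$. Bounded almost sure convergence implies convergence in $\|\cdot\|_\psi$. Finally, $\|Z\|_\psi$ is a $1$-Lipschitz function of $\bP_{(Y,Z)}$ with respect to $\sW_\psi$.

\begin{definition}\rm
Let $\sH_\psi$ be the Banach space of $\{\wt\sF_t\}$-progressively measurable processes $\Theta=(Y,Z)$ with values in $\R^n\times\R^{n\times d}$ such that $Z=\chi Z$ and $\int_0^T\|\Theta_t\|_\psi^2\,dt<\infty$. Processes that agree $dt\times d\bP$-a.e.\ are identified. A \emph{solution} of \eqref{e:BSDE} is an element of $\sH_\psi$, with $Y$ continuous, that satisfies the equation for all $t\in[0,T]$.
\end{definition}

When $\ell$ is bounded, this is \cite[Definition 4.1]{ZC}. In that case \cite[Theorem 4.5]{ZC} gives a unique solution under the following assumptions: $\xi\in L^2(\wt\sF_T)$, the drivers are progressively measurable and uniformly Lipschitz in $(y,z,\mu)$, and their values at $(0,0,\delta_0)$ are square integrable.

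\medskip

The function $V(\tau)=\int(x\wedge\tau)^2\nu(dx)$ is non-decreasing, and
\begin{equation}\label{e:V}
V(\tau)=\int_0^\tau2x\,\nu(x,\infty)\,dx,\qquad V(1)\,\tau^2\le V(\tau)\le C\tau\quad\hbox{for }\tau\in[0,1].
\end{equation}
We define $V^\leftarrow(y)$ as the length of the interval $\{\tau\in(0,1):V(\tau)<y\}$. By monotonicity, for each fixed $\rho>1$,
\begin{equation}\label{e:series}
\sI(c)<\infty\quad\Longleftrightarrow\quad\sum_{k\ge1}V^\leftarrow\big(c/\ell(\rho^k)\big)<\infty .
\end{equation}
If $\nu=0$, then $V^\leftarrow=1$ on $(0,\infty)$, and so \eqref{e:test} holds.

The next lemma shows that the kernel $L_s^{-1/2}$ has good moments once one trap is removed.

\begin{lemma}\label{L:trap}
For $0<r\le T/\kappa$, give the trap $(S_{r-},S_r)$ the mark $((S_r-S_{r-})\wedge T)\,r^{-3/5}$. Let $J$ be the first trap with the largest mark, or the empty set if there is no marked trap. Put $Q(s):=L_s^{-1/2}\1_{(0,T)\setminus J}(s)$. Then
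$$
\E\,\|Q\|_{L^{6/5}(0,T)}^3<\infty .
$$
\end{lemma}

\pf The marks form a Poisson point process on $(0,\infty)$. Its intensity $\Pi$ satisfies
$$
\int y\,\Pi(dy)<\infty,\qquad\Pi(y,\infty)\le y^{-5/3}\int(x\wedge T)^{5/3}\nu(dx)=Cy^{-5/3}.
$$
In particular the marks are summable, and $J$ is well defined. Let $\Sigma$ be the sum of the marks that are at most $1$, and let $N$ be the number of the other marks. Both variables have all moments. Let $y_2$ be the second largest mark, or $0$ if there is none. Then $\bP(y_2>y)\le\Pi(y,\infty)^2\le Cy^{-10/3}$, so $y_2\in L^3$.

Every trap that meets $(0,T)$ is marked. Splitting the integral according to the value of $\chi_s$ and using \eqref{e:clock}, we get
$$
\int_0^TQ(s)^{6/5}ds\le\kappa\int_0^{T/\kappa}r^{-3/5}dr+\Sigma+Ny_2 .
$$
By H\"older's inequality the right-hand side is in $L^{5/2}$, which is the assertion. \qed

\section{Non-existence and non-uniqueness for MF-BSDEs with random coefficients}\label{S:3}

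In this section $n=d=1$, and $\nu$ may be zero. The driver below satisfies the assumptions of \cite[Theorem 4.5]{ZC} with $\sW_\psi$ in place of $\sW_2$.

\begin{theorem}\label{T:random}
Let $\psi$ be a gauge with $\ell$ unbounded. There is a progressively measurable process $\eta$ with $|\eta|\le1$ such that
\begin{equation}\label{e:random}
Y_t=\int_t^T\eta_s\big(\theta+\|Z_s\|_\psi\big)\,ds-\int_t^TZ_s\,dX_s
\end{equation}
has a continuum of solutions when $\theta=0$ and has no solution when $\theta=1$.
\end{theorem}

\pf For $k\ge0$ put $t_k:=T(1-2^{-k-1})$ and $I_k:=(t_k,t_{k+1}]$. The length of $I_k$ is $l_k:=T2^{-k-2}$.

(i) We first construct a bounded martingale on $I_k$ whose integrand has a large norm. The variable $X_{t_0}/\sqrt{L_{t_0}}$ is standard normal and independent of $S$. Hence there is an $\wt\sF_{t_0}$-measurable variable $U$ that is uniform on $(0,1)$ and independent of $S$. For $\Lambda>0$ with $\Lambda^{-2}\le l_k/2$, define
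$$
\sigma:=t_k+Ul_k/2,\qquad\sigma':=\inf\{t>\sigma:\Lambda|X_t-X_\sigma|\ge1\}\wedge(\sigma+\Lambda^{-2}),
$$
$$
Z^k_t:=\Lambda\chi_t\1_{\{\sigma<t\le\sigma'\}},\qquad\eta^{k+1}:=\int_0^TZ^k_t\,dX_t=\Lambda(X_{\sigma'}-X_\sigma).
$$
Then $Z^k$ vanishes outside $I_k$, $|\eta^{k+1}|\le1$, and
$$
q(t):=\bP(Z^k_t\ne0)\le\bar q:=2\Lambda^{-2}/l_k .
$$
Let $G(r):=\E[r\wedge T_1]$, where $T_1$ is the exit time of Brownian motion from $(-1,1)$. The variable $\Delta:=\Lambda^2(L_{\sigma+\Lambda^{-2}}-L_\sigma)$ is $\wt\sF_{t_0}$-measurable. By \eqref{e:clock}, $\kappa\Delta\le1$ and $\E[\kappa\Delta]\ge p_0$. The It\^o isometry and the concavity of $G$ give
$$
\Lambda^2\int_{I_k}q(t)\,dt=\kappa\,\E(\eta^{k+1})^2=\kappa\,\E\,G(\Delta)\ge\kappa p_0G(1/\kappa).
$$
Thus $\int_{I_k}q(t)\,dt\ge c_0l_k\bar q$, where $c_0>0$ does not depend on $k$ or $\Lambda$.

The indicator of an event of probability $q$ has norm $\phi(q):=1/\psi^{-1}(1/q)$. By convexity of $\psi$, the ratio $\phi(q)/q$ is non-increasing. With $N_k:=\Lambda\phi(\bar q)$ we therefore have
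$$
\|Z^k_t\|_\psi\le N_k,\qquad A_k:=\int_{I_k}\|Z^k_t\|_\psi\,dt\ge c_0l_kN_k .
$$
Moreover $N_k^2=2l_k^{-1}\ell(\psi^{-1}(1/\bar q))\to\infty$ as $\Lambda\to\infty$. For each $k$ we fix $\Lambda$ so large that $A_k\ge4$.

(ii) Let $\eta_t:=\eta^k$ on $I_k$ for $k\ge1$, and $\eta_t:=0$ elsewhere. For a deterministic integrable function $f$, put $m_k:=\int_{I_k}f(s)\,ds$. Then
$$
\int_0^T\eta_sf(s)\,ds=\int_0^TZ_s\,dX_s\qquad\hbox{with }Z:=\sum_{k\ge0}m_{k+1}Z^k .
$$
By the It\^o isometry, the only square integrable solution with $Z=\chi Z$ of the BSDE with driver $\eta_sf(s)$ and terminal value $0$ consists of this $Z$ and the bounded process $Y_t=\E[\int_t^T\eta_sf(s)\,ds\,|\,\wt\sF_t]$. So every solution of \eqref{e:random} has this form, with finite numbers $m_k\ge0$ that satisfy
\begin{equation}\label{e:rec}
m_k=\theta l_k+A_km_{k+1},\qquad k\ge1 .
\end{equation}
If $\theta=1$, then $m_1\ge4^{k-1}m_k\ge4^{k-1}l_k\to\infty$. Hence there is no solution.

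If $\theta=0$, choose any $m_1\ge0$ and define the other $m_k$ by \eqref{e:rec}. Then $m_k\le4^{1-k}m_1$. For $t\in I_k$ with $k\ge1$,
$$
\|Z_t\|_\psi\le m_{k+1}N_k\le m_k/(c_0l_k)\le Cm_1 .
$$
So $f(t):=\|Z_t\|_\psi$ is bounded, and $\int_{I_k}f(s)\,ds=m_k$ for $k\geq1$. Thus $(Y,Z)\in\sH_\psi$ solves \eqref{e:random}. Different values of $m_1$ give different solutions. \qed

\section{Existence and uniqueness of solutions for Markovian MF-BSDEs}\label{S:4}

We now consider
\begin{equation}\label{e:M}
Y_t=g(X_T)+\int_t^TF(s,X_s,Y_s,Z_s,\bP_{(Y_s,Z_s)})\,ds-\int_t^TZ_s\,dX_s,\qquad F:=h_1+\kappa^{-1}\chi_sh_2 .
\end{equation}
By \eqref{e:clock}, this is \eqref{e:BSDE} with $\xi=g(X_T)$ and drivers $h_i(s,X_s,y,z,\mu)$. The following is assumed throughout this section.

\begin{hypothesis}\label{H:M}\rm
\begin{enumerate}
\item[(i)] The function $g:\R^d\to\R^n$ is bounded and Lipschitz.
\item[(ii)] The functions $h_1,h_2:[0,T]\times\R^d\times\R^n\times\R^{n\times d}\times\sP_\psi\to\R^n$ are deterministic and measurable. There is a constant $C_0$ such that $|h_i(t,x,0,0,\delta_0)|\le C_0$ and
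$$
|h_i(t,x,y,z,\mu)-h_i(t,x',y',z',\mu')|\le C_0\big(|x-x'|+|y-y'|+|z-z'|+\sW_\psi(\mu,\mu')\big).
$$
\end{enumerate}
\end{hypothesis}

We begin with linear equations. Let $P_r$ be the heat semigroup of $B$. For $t\le s$ write $P_{t,s}:=P_{L_s-L_t}$ and $K(t,s):=(L_s-L_t)^{-1/2}$. If $\chi_t=1$ and $s>t$, then $K(t,s)$ is finite and $|\nabla P_{t,s}\varphi|_\infty\le CK(t,s)|\varphi|_\infty$. The substitution $r=L_s$ and \eqref{e:clock} give, for $t<u$ and $\beta>0$,
\begin{equation}\label{e:K}
\int_0^ue^{-\beta(u-s)}\chi_sK(s,u)\,ds\le\sqrt{\pi\kappa/\beta},\qquad
\int_t^uK(t,s)\,\chi_s\,K(s,u)\,ds\le\pi\kappa .
\end{equation}
Let $\varphi$ be bounded and continuous. It may depend measurably on the clock. It\^o's formula, applied conditionally on $\wt\sF_0$, gives
\begin{equation}\label{e:Ito}
\varphi(X_s)=P_{t,s}\varphi(X_t)+\int_t^s\chi_u\nabla P_{u,s}\varphi(X_u)\,dX_u .
\end{equation}
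Consequently,
\begin{equation}\label{e:iso}
\E\Big[\int_t^s\chi_u|\nabla P_{u,s}\varphi(X_u)|^2du\,\Big|\,\wt\sF_0\Big]\le\kappa|\varphi|_\infty^2 .
\end{equation}

By a \emph{field} we mean a function $f_s(x)$ of $(\omega,s,x)$ that is $\wt\sF_0\otimes$Borel measurable and continuous in $x$, and for which $\int_0^T|f_s|_\infty ds$ is bounded by a constant. For a field $f$ put
\begin{equation}\label{e:v}
v_t:=P_{t,T}g+\int_t^TP_{t,s}f_s\,ds,\qquad
\zeta_t:=\chi_t\Big(\nabla P_{t,T}g+\int_t^T\nabla P_{t,s}f_s\,ds\Big).
\end{equation}
By \eqref{e:K}, the last integral converges uniformly in $x$ for a.e.\ $t$ with $\chi_t=1$, and then $\zeta_t=\nabla v_t$. At all other times we set $\zeta_t=0$. Integrate \eqref{e:Ito} with $\varphi=f_s$ over $s$. The stochastic Fubini theorem applies because of \eqref{e:iso}. It shows that $(v_t(X_t),\zeta_t(X_t))$ is a square integrable solution of the BSDE with terminal value $g(X_T)$ and driver $f_s(X_s)$.

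For $\Theta\in\sH_\psi$, let $\Gamma\Theta$ be the solution of \eqref{e:M} with $\bP_{(Y_s,Z_s)}$ replaced by $\mu_s:=\bP_{\Theta_s}$. This equation has no mean-field term, and its square integrable solution is unique by \cite[Theorem 4.5]{ZC}.

\begin{lemma}\label{L:frozen}
For $\Theta\in\sH_\psi$ there is a field $f$ with $f_s=F(s,\cdot,v_s,\zeta_s,\mu_s)$ for a.e.\ $s$. Hence $(\Gamma\Theta)_t=(v_t(X_t),\zeta_t(X_t))$. There is a constant $M$, independent of $\Theta$, such that
\begin{equation}\label{e:bounds}
|\zeta_t|_\infty\le M,\qquad|v_t|_\infty\le M\Big(1+\int_t^T\|\Theta_s\|_\psi\,ds\Big).
\end{equation}
In particular $\Gamma$ maps $\sH_\psi$ into itself. If $f'$ corresponds to $\Theta'$, then for all $t$,
\begin{equation}\label{e:stab}
\int_t^T|f_s-f'_s|_\infty\,ds\le C\int_t^T\|\Theta_s-\Theta'_s\|_\psi\,ds .
\end{equation}
\end{lemma}

\pf Fix the path of the clock and put $[f]_t:=\int_t^Te^{\beta s}|f_s|_\infty ds$. By \eqref{e:K} and \eqref{e:v}, for $\beta\ge1$,
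$$
[v]_t+[\zeta]_t\le C\beta^{-1/2}\big(e^{\beta T}|g|_\infty+[f]_t\big).
$$
Since \eqref{e:v} is linear in $(g,f)$, we can fix a deterministic $\beta$ such that $f\mapsto F(\cdot,\cdot,v,\zeta,\mu)$ is a contraction with constant $1/2$ for every seminorm $[\,\cdot\,]_t$. Picard iteration from $0$ gives a jointly measurable fixed point $f$, and
$$
\int_t^T|f_s|_\infty ds\le C|g|_\infty+C\int_t^T|F(s,\cdot,0,0,\mu_s)|_\infty ds .
$$
So $f$ is a field, and the bound on $v$ follows.

Let $f'$ be the fixed point for other data $(g',F',\mu')$ with the same Lipschitz constants. The contraction property gives
$$
\int_t^T|f_s-f'_s|_\infty ds\le C|g-g'|_\infty+C\int_t^T\sup_{x,y,z}|F(s,x,y,z,\mu_s)-F'(s,x,y,z,\mu'_s)|\,ds .
$$
With $(g',F')=(g,F)$ this proves \eqref{e:stab}. Now take $\mu'=\mu$, and let $(g',F')$ be the translate of $(g,F)$ in $x$ by a vector $x_0$. Then $f'$ is the translate of $f$, and we obtain $|v_t(\cdot+x_0)-v_t|_\infty\le C|x_0|$. This bounds $\zeta$. \qed

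The key estimate is the following.

\begin{prop}\label{P:key}
Suppose that $\nu=0$ or that $\ell(x)=O(x)$. For $\Theta,\Theta'\in\sH_\psi$ put
$$
w(s):=\|\Theta_s-\Theta'_s\|_\psi,\qquad\wh w(s):=\|(\Gamma\Theta)_s-(\Gamma\Theta')_s\|_\psi,\qquad D(t):=\|w\|_{L^2(t,T)},
$$
with $D(t):=0$ for $t\ge T$. Then for $0\le t<t'\le T$ and $\delta>0$,
\begin{equation}\label{e:key}
\|\wh w\|_{L^2(t,t')}\le C(t'-t)^{1/6}D(t)+C\delta+C\bigg(\ell\Big(\frac{2M}\delta\Big)\int\Big(\int_0^xD(t+s)\,ds\Big)^2\nu(dx)\bigg)^{1/2}.
\end{equation}
\end{prop}

\pf Let $\wh f$, $\wh v$ and $\wh\zeta$ be the differences of the objects in Lemma \ref{L:frozen}, and write $\Gamma\Theta-\Gamma\Theta'=(\wh Y,\wh Z)$. Put $\eps(s):=\int_s^Tw(u)\,du$ and $b:=w+\eps$, extended by $0$ beyond $T$. For every $t$ we have $\eps(t)\le CD(t)$ and $\|b\|_{L^2(t,\infty)}\le CD(t)$. The proof has four steps.

(i) \emph{A pathwise decomposition.} By \eqref{e:stab}, \eqref{e:v} and Hypothesis \ref{H:M},
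$$
|\wh v_s|_\infty\le C\eps(s),\qquad|\wh f_s|_\infty\le C\big(b(s)+|\wh\zeta_s|_\infty\big),\qquad
|\wh\zeta_s|_\infty\le C\chi_s\int_s^TK(s,r)|\wh f_r|_\infty dr .
$$
The last bound, Fubini's theorem and the second inequality in \eqref{e:K} give
\begin{equation}\label{e:beta}
\int_u^TK(u,s)|\wh\zeta_s|_\infty ds\le C\int_u^T|\wh f_r|_\infty dr\le C\eps(u).
\end{equation}
For a trap $I$ with left endpoint $s_I<T$, put $\Phi_I:=\int_{I\cap[0,T]}\wh f_s\,ds$. Since $\wh\zeta=0$ on $I$,
\begin{equation}\label{e:Phi}
|\Phi_I|_\infty\le C\int_Ib(s)\,ds .
\end{equation}
Let $J^u$ and $Q^u$ be the objects of Lemma \ref{L:trap} for the subordinator $S^u$. If $\chi_u=1$, then $u+J^u$ is either empty or a trap $I$ of $S$ with $s_I>u$. On such a trap $P_{u,s}=P_{u,s_I}$. In the formula $\wh\zeta_u=\chi_u\int_u^T\nabla P_{u,s}\wh f_s\,ds$, we separate the integral over this trap and apply the gradient bound and \eqref{e:beta} to the rest. This yields, $du\times d\bP$-a.e.,
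\begin{equation}\label{e:dec}
|\wh Z_u|\le W_u+CU_u+C\eps(u),
\end{equation}
where
$$
W_u:=\chi_u\Big(\sum_{I:\,u<s_I<T}|\nabla P_{u,s_I}\Phi_I(X_u)|^2\Big)^{1/2},\qquad
U_u:=\chi_u\int_0^TQ^u(s)\,b(u+s)\,ds .
$$

(ii) \emph{The term $U$.} The function $b$ is deterministic, and $Q^u$ has the law of $Q$. By Young's convolution inequality with $\frac56+\frac12=1+\frac13$ and by Lemma \ref{L:trap},
$$
\int_t^T\E\,U_u^3\,du\le\E\int_t^T\Big(\int_0^TQ(s)b(u+s)\,ds\Big)^3du\le\E\|Q\|_{L^{6/5}}^3\;\|b\|_{L^2(t,\infty)}^3\le CD(t)^3 .
$$
We have $\|U_u\|_\psi\le C\|U_u\|_3$. This holds if $\ell(x)=O(x)$, and it holds if $\nu=0$ because $U_u$ is then deterministic. H\"older's inequality now gives
\begin{equation}\label{e:U}
\Big(\int_t^{t'}\|U_u\|_\psi^2\,du\Big)^{1/2}\le C(t'-t)^{1/6}D(t).
\end{equation}

(iii) \emph{The term $W$.} Apply \eqref{e:iso} to each $\Phi_I$. By \eqref{e:Phi} and the compensation formula for the jumps of $S$,
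\begin{align*}
\E\int_t^TW_u^2\,du&\le C\,\E\sum_{I:\,t<s_I<T}\Big(\int_Ib(s)\,ds\Big)^2\\
&=C\,\E\int_0^\infty\1_{\{t<S_r<T\}}\int\Big(\int_0^xb(S_r+s)\,ds\Big)^2\nu(dx)\,dr .
\end{align*}
The image of $dr$ under $r\mapsto S_r$ is $dL_u\le\kappa^{-1}du$. Therefore, by Minkowski's inequality,
\begin{equation}\label{e:W}
\E\int_t^TW_u^2\,du\le C\int\!\!\int_t^T\Big(\int_0^xb(u+s)\,ds\Big)^2du\,\nu(dx)\le C\int\Big(\int_0^xD(t+s)\,ds\Big)^2\nu(dx).
\end{equation}

(iv) \emph{Conclusion.} Since $|\wh Z_u|\le2M$, we may replace $W_u$ by $W_u\wedge2M$ in \eqref{e:dec}. For $\lambda\ge\delta$, the monotonicity of $\ell$ gives $\E\,\psi((W_u\wedge2M)/\lambda)\le\lambda^{-2}\ell(2M/\delta)\,\E W_u^2$. Hence
$$
\|W_u\wedge2M\|_\psi\le\delta+\ell(2M/\delta)^{1/2}\|W_u\|_2 .
$$
Also $|\wh Y_u|\le C\eps(u)\le CD(t)$ for $u\ge t$. Together with \eqref{e:dec}--\eqref{e:W}, this proves \eqref{e:key}. \qed

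\begin{theorem}\label{T:wp}
Suppose either that $\nu=0$, or that $\ell(x)=O(x)$ and \eqref{e:test} holds. Then, under Hypothesis \ref{H:M}, the MF-BSDE \eqref{e:M} has a unique solution in $\sH_\psi$. Both $Y$ and $Z$ are bounded.
\end{theorem}

\pf The solutions are the fixed points of $\Gamma$. Let $m$ solve $m(t)=M\big(1+c_\psi\int_t^T(m(s)+M)\,ds\big)$, and put
$$
\sK:=\{(Y,Z)\in\sH_\psi:\ |Y_t|\le m(t),\ |Z_t|\le M\ \hbox{ a.e.}\}.
$$
By \eqref{e:bounds}, $\Gamma\sK\subset\sK$. By \eqref{e:bounds} and Gronwall's inequality, every fixed point lies in $\sK$. Define
$$
D_j(t):=\sup_{\Theta,\Theta'\in\Gamma^j\sK}\Big(\int_{t\wedge T}^T\|\Theta_s-\Theta'_s\|_\psi^2\,ds\Big)^{1/2}.
$$
These functions are non-increasing in $j$ and in $t$, and $|D_j(t)-D_j(t')|\le C|t-t'|^{1/2}$. So they decrease to a continuous non-increasing function $D$ that vanishes on $[T,\infty)$. By Proposition \ref{P:key}, $D_{j+1}(t)-D_{j+1}(t')$ is at most the right-hand side of \eqref{e:key} computed with $D_j$. By dominated convergence,
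\begin{equation}\label{e:D}
D(t)-D(t')\le C(t'-t)^{1/6}D(t)+C\delta+C\bigg(\ell\Big(\frac{2M}\delta\Big)\int\Big(\int_0^xD(t+s)\,ds\Big)^2\nu(dx)\bigg)^{1/2}.
\end{equation}

We claim that $D(0)=0$. Suppose not, and let $t_*>0$ be the first zero of $D$. For large $k$, let $t_k$ be the first time at which $D=2^{-k}$, and put $\tau_k:=t_{k+1}-t_k$. Then $t_k\uparrow t_*$. By the concavity of $\tau\mapsto x\wedge\tau$,
$$
\int_0^xD(t_k+s)\,ds\le\sum_{j\ge k}2^{-j}(x\wedge\tau_j)\le2^{1-k}(x\wedge\sigma_k),\qquad\hbox{where }\sigma_k:=\sum_{j\ge k}2^{k-j-1}\tau_j .
$$
Apply \eqref{e:D} with $t=t_k$, $t'=t_*$ and $\delta=2M4^{-k}$. For large $k$, the first two terms on the right add up to at most $2^{-k-1}$. Hence
$$
2^{-k-1}\le C2^{1-k}\big(\ell(4^k)V(\sigma_k)\big)^{1/2}.
$$
So there is $c>0$ such that $V(\sigma_k)\ge c/\ell(4^k)$, and thus $V^\leftarrow(c/\ell(4^k))\le\sigma_k$, for all large $k$. But $\sum_k\sigma_k\le\sum_j\tau_j\le T$. By \eqref{e:series}, $\sI(c)<\infty$. This contradicts \eqref{e:test}, which holds in both cases of the theorem. The claim follows.

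The diameters of the decreasing sets $\Gamma^j\sK$ therefore tend to $0$. Every fixed point belongs to all of these sets, so there is at most one. The sequence $\Gamma^j0$ is Cauchy in $\sH_\psi$. Its limit is a fixed point, because \eqref{e:key} with $t=0$, $t'=T$ and arbitrary $\delta$ shows that $\Gamma$ is continuous. \qed

\section{Necessity of the integral test}\label{S:5}

In this section $n=d=1$ and $\psi$ is any gauge. For $k\ge1$ and $w\ge0$ put
$$
\rho_k(w):=w\wedge4^{1-k}-w\wedge4^{-k},\qquad d_k:=3\cdot4^{-k}.
$$
Then $0\le\rho_k\le d_k$, and $\rho_k(w)=d_k$ when $w\ge4^{1-k}$. Define
\begin{equation}\label{e:H}
H(x,w):=\sum_{k\ge1}\rho_k(w)\sin(2^kx).
\end{equation}
The functions $\rho_k$ are non-decreasing, and their sum is $w\wedge1$. So $|H|\le1$ and
$$
|H(x,w)-H(x',w')|\le3|x-x'|+|w-w'| .
$$
For a constant $A>0$, consider
\begin{equation}\label{e:ex}
Y_t=A\int_t^TH\big(X_s,\|Z_s\|_\psi\big)\,ds-\int_t^TZ_s\,dX_s .
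\end{equation}
This equation satisfies Hypothesis \ref{H:M}. It has the solution $(0,0)$, since $H(x,0)=0$.

Let $a=(a_k)_{k\ge1}$ be measurable functions on $[0,T]$ with $0\le a_k\le d_k$. Let $(Y^a,Z^a)$ solve the linear BSDE with terminal value $0$ and driver $A\sum_ka_k(s)\sin(2^kX_s)$. By \eqref{e:v},
\begin{equation}\label{e:Za}
Z^a_t=\chi_t\sum_{k\ge1}G_k(t)\cos(2^kX_t),\qquad G_k(t):=A2^k\int_t^Ta_k(s)\,e^{-4^k(L_s-L_t)/2}\,ds .
\end{equation}
We have $0\le G_k\le3AT2^{-k}$, $|Z^a|\le3AT$ and $|Y^a|\le AT$.

\begin{lemma}\label{L:lower}
There is $c_1>0$, depending only on $\kappa$, $\nu$ and $T$, with the following property. For every $A>0$ there is $k_1$ such that
$$
\E\,\psi\big(4^{k-2}|Z^a_t|\big)\ge c_1A^2\,\ell(2^{k/4})\big(V(\tau)-V(2^{-k/2})\big)
$$
whenever $k\ge k_1$, $t\ge T/2$, $2^{-k/2}\le\tau\le T-t$ and $a_k=d_k$ a.e.\ on $[t,t+\tau]$.
\end{lemma}

\pf Choose $r_0>0$ with $\bP(L_{T/2}<r_0)\le p_0/2$. The event $\Omega_t:=\{\chi_t=1,\ L_t\ge r_0\}$ then has probability at least $p_0/2$. On $\Omega_t$, the conditional law of $X_t$ modulo $2\pi$ given $S$ dominates $c_2$ times the uniform law, where $c_2>0$ depends only on $r_0$. Testing against $\cos(2^kx)$ shows that
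$$
\frac1{2\pi}\int_0^{2\pi}\Big|\sum_jG_j(t)\cos(2^jx)\Big|\,dx\ge\frac{G_k(t)}2 .
$$
By Jensen's inequality,
$$
\E\,\psi\big(4^{k-2}|Z^a_t|\big)\ge c_2\,\E\big[\1_{\Omega_t}\psi\big(4^kG_k(t)/32\big)\big].
$$
Put $r:=4^{-k}$. On $\{\chi_t=1\}$ we have $L_{t+s}-L_t\le r$ for $s<S^t_r$. Since $3e^{-1/2}>1$, it follows that $G_k(t)\ge A2^{-k}(\tau\wedge S^t_r)$. By the regeneration property,
\begin{equation}\label{e:low1}
\E\,\psi\big(4^{k-2}|Z^a_t|\big)\ge\frac{c_2p_0}2\,\E\,\psi\Big(\frac{A2^k}{32}(\tau\wedge S_r)\Big).
\end{equation}

Put $x_k:=2^{-k/2}$. The function $x\,\nu(x,\infty)$ is bounded near $0$. So we can choose $k_1$ such that $r\,\nu(x_k,\infty)\le1$ and $A2^kx_k/32\ge2^{k/4}$ for $k\ge k_1$. Then for $x\ge x_k$,
$$
\bP(S_r>x)\ge1-e^{-r\nu(x,\infty)}\ge\tfrac12\,r\,\nu(x,\infty).
$$
By \eqref{e:V},
$$
\E\big[(\tau\wedge S_r)^2;\,S_r>x_k\big]\ge\int_{x_k}^\tau2x\,\bP(S_r>x)\,dx\ge\frac r2\big(V(\tau)-V(x_k)\big).
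$$
On $\{S_r>x_k\}$, the argument of $\psi$ on the right of \eqref{e:low1} is at least $2^{k/4}$. The lemma follows with $c_1:=c_2p_0/4096$. \qed

\begin{theorem}\label{T:nonu}
Suppose that $\sI(c)<\infty$ for some $c>0$, and let $A^2>2/(c\,c_1)$. Then for every $t_*\in(T/2,T]$, equation \eqref{e:ex} has a bounded solution such that
$$
\|Z_t\|_\psi>0\ \hbox{ for }t\in[T/2,t_*),\qquad(Y_t,Z_t)=0\ \hbox{ for }t\in[t_*,T].
$$
In particular, it has a continuum of bounded solutions, with distinct laws.
\end{theorem}

\pf The assumption implies $\nu\ne0$, so $V(1)>0$. Put
$$
\tau_k:=V^\leftarrow\big(c/\ell(2^{k/4})\big)+2^{-k/8}.
$$
By \eqref{e:series}, $\sum_k\tau_k<\infty$. For large $k$ we have $\tau_k<1$, and hence $V(\tau_k)\ge c/\ell(2^{k/4})$. By \eqref{e:V}, $V(\tau_k)\ge V(1)2^{-k/4}$ and $V(2^{-k/2})\le C2^{-k/2}$. So for all large $k$,
\begin{equation}\label{e:low2}
c_1A^2\,\ell(2^{k/4})\big(V(\tau_k)-V(2^{-k/2})\big)\ge c\,c_1A^2/2>1 .
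\end{equation}
Put $t_k:=t_*-\sum_{j>k}\tau_j$, so that $t_k-t_{k-1}=\tau_k$ and $t_k\uparrow t_*$. Fix $k_0\ge k_1$ such that $t_{k_0}>T/2$ and \eqref{e:low2} holds for $k>k_0$.

Let $\sA$ be the set of sequences $a$ that satisfy, almost everywhere,
$$
0\le a_k\le d_k\ \hbox{ and }\ a_k=0\hbox{ on }[t_*,T]\quad(k\ge1),\qquad a_k=d_k\hbox{ on }[T/2,t_k]\quad(k\ge k_0).
$$
This is a non-empty, closed, bounded and convex subset of the separable Hilbert space $L^2([0,T]\times\mathbb N)$. It is therefore compact and metrizable in the weak topology. Define
$$
(\Psi a)_k(t):=\rho_k\big(\|Z^a_t\|_\psi\big).
$$

We check that $\Psi\sA\subset\sA$. Let $a\in\sA$. Then $(Y^a,Z^a)=0$ on $[t_*,T]$, so $\Psi a$ vanishes there. If $k>k_0$ and $t\in[T/2,t_{k-1}]$, then $a_k=d_k$ a.e.\ on $[t,t+\tau_k]$. By Lemma \ref{L:lower} and \eqref{e:low2},
\begin{equation}\label{e:low3}
\|Z^a_t\|_\psi\ge4^{2-k}\qquad\hbox{for }t\in[T/2,t_{k-1}] .
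\end{equation}
Thus $(\Psi a)_{k-1}=d_{k-1}$ on $[T/2,t_{k-1}]$, as required.

Next, let $a^j\to a$ weakly in $\sA$. For each $(\omega,t)$, every coefficient $G_k(t)$ in \eqref{e:Za} converges. By the bound on $G_k$, $Z^{a^j}_t\to Z^a_t$ boundedly, and hence in $\|\cdot\|_\psi$. By dominated convergence, $\Psi a^j\to\Psi a$ in norm. So $\Psi$ is weakly continuous.

By the Schauder--Tychonoff theorem, $\Psi$ has a fixed point $a\in\sA$. Then $\sum_ka_k(s)\sin(2^kx)=H(x,\|Z^a_s\|_\psi)$ for a.e.\ $s$. Thus $(Y^a,Z^a)$ solves \eqref{e:ex}, and \eqref{e:low3} gives the stated positivity. \qed

Call a gauge \emph{admissible} for $S$ if \eqref{e:M} has exactly one solution for all $T$, $n$, $d$ and all data that satisfy Hypothesis \ref{H:M}. Theorems \ref{T:wp} and \ref{T:nonu} give the following characterization.

\begin{corollary}\label{C:iff}
Every admissible gauge satisfies \eqref{e:test}. A gauge with $\ell(x)=O(x)$ is admissible if and only if it satisfies \eqref{e:test}.
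\end{corollary}

\section{Examples}\label{S:6}

We first consider the distances $\sW_p$.

\begin{prop}\label{P:p}
Let $\psi(x)=x^p$ with $2<p<\infty$. If $\nu=0$, then $\psi$ is admissible, and so \eqref{e:ex} has only the zero solution. If $\nu\ne0$, then \eqref{e:ex} has a continuum of bounded solutions for every $A>0$ and $T>0$.
\end{prop}

\pf The first assertion is part of Theorem \ref{T:wp}. If $\nu\ne0$, then \eqref{e:V} gives $V^\leftarrow(y)\le(y/V(1))^{1/2}$. Since $\ell(x)=x^{p-2}$, we get $\sI(c)<\infty$ for every $c>0$. Apply Theorem \ref{T:nonu} with $c$ large. \qed

For instance, take $\kappa=1$ and $\nu=\eps\delta_1$. Then $X=B$ on $[0,T]$ with probability $e^{-\eps T}$. Uniqueness holds for $\eps=0$ and fails for every $\eps>0$.

\begin{prop}\label{P:log}
Let $\psi(x)=x^2\log^\gamma(e+x)$ with $\gamma>0$. Then $\psi$ is admissible if and only if
\begin{equation}\label{e:log}
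\int_0^1\Big(\int(x\wedge\tau)^2\,\nu(dx)\Big)^{-1/\gamma}d\tau=\infty .
\end{equation}
If \eqref{e:log} fails, then \eqref{e:ex} has a continuum of bounded solutions for every $A>0$ and $T>0$. In particular:
\begin{enumerate}
\item[\rm(i)] $\gamma\le1$ is admissible for every $\nu$, and $\gamma>2$ is admissible only for $\nu=0$;
\item[\rm(ii)] if $\nu$ is finite and non-zero, then $\psi$ is admissible if and only if $\gamma\le2$;
\item[\rm(iii)] if $\nu(x,\infty)$ is comparable to $x^{-\alpha}$ near $0$ for some $\alpha\in(0,1)$, as for stable and tempered stable jumps, then $\psi$ is admissible if and only if $\gamma\le2-\alpha$.
\end{enumerate}
\end{prop}

\pf Here $\ell'\ge0$ and $x^2\ell''\ge-\ell-x\ell'$, so $\psi''=2\ell+4x\ell'+x^2\ell''>0$. Thus $\psi$ is a gauge, and $\ell(x)=O(x)$. By Fubini's theorem,
$$
\sI(c)=\int_0^1\int_1^\infty\1_{\{\log(e+x)<(c/V(\tau))^{1/\gamma}\}}\,\frac{dx}x\,d\tau .
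$$
For $x\ge1$ we have $\log x\le\log(e+x)\le\log x+2$. So the inner integral lies between $(c/V(\tau))^{1/\gamma}-2$ and $(c/V(\tau))^{1/\gamma}$. Hence, for each $c>0$, $\sI(c)=\infty$ is equivalent to \eqref{e:log}. The first two assertions now follow from Theorems \ref{T:wp} and \ref{T:nonu}.

Statement (i) follows from \eqref{e:V}. Near $0$, the function $V(\tau)$ is comparable to $\tau^2$ in case (ii) and to $\tau^{2-\alpha}$ in case (iii). \qed

\begin{remark}\rm
\begin{enumerate}
\item[(i)] The dependence of the driver on $X_s$ in Proposition \ref{P:p} can be removed by adding a component. Take $n=2$, $\xi=(X_T,0)$, $h_2=0$ and $h_1=\big(0,H(Y^{(1)}_s,\|Z^{(2)}_s\|_p)\big)$. Then $Y^{(1)}=X$. So for every $p>2$ and $\nu\ne0$, uniqueness fails in \eqref{e:BSDE} for a driver that is bounded, deterministic and independent of time, and is Lipschitz with respect to $y$ and $\sW_p$.
\item[(ii)] In \eqref{e:Za}, $Z_t$ depends on the traps that occur after time $t$. This is permitted by the filtration of \cite{ZC,ZC2}, and the proof of Theorem \ref{T:nonu} uses it. We make no claim about BSDEs posed in the natural filtration of $X$ with an additional orthogonal martingale.
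\end{enumerate}
\end{remark}

\end{document}
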